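\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\title{When do feedforward social networks lose information?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study layered networks of rational agents who relay estimates of a
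parameter that is measured only in the first layer. Stolarczyk, Bhardwaj,
Bassler, Ma and Josi\'c showed that such a network can lose information only
if it contains a W-motif. They also found a sharp transition in random
networks with three layers, and conjectured one at every depth. We show that
each W-motif costs at most one third of the precision of the best measurement,
and that this constant is optimal. We then give a graphical condition that is,
with high probability, both necessary and sufficient for a random network to
lose nothing. It applies to every fixed depth and connection probability,
uniformly in the layer sizes and measurement variances. This settles the
conjecture. Its first half is true. Its second half is false as stated, and we
prove the corrected form.
\end{abstract}

\section{Introduction}

Most of what we know reaches us second hand. Observers report to
intermediaries, who combine several reports and pass on a summary. When does
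such a process preserve everything the observers knew? How much can be lost
when it does not? Can we tell by looking only at who talks to whom?

Questions of this kind have been studied for agents who average opinions
\citep{degroot}, for rational agents who act in sequence \citep{banerjee,bhw},
and for rational agents who repeatedly exchange Gaussian estimates \citep{mot}.
More recently, \citet{dh} measured the loss caused by common sources when
agents arrive in generations and each has a private signal. \citet{krr} studied
networks of agents who pass on least-squares predictions, and \citet{bateni}
found the depth and size that a designer needs to make such a network aggregate
information exactly.

Here we work in the model of \citet{sbbmj}, in which a network is called
\emph{ideal} if its last agent does as well as someone who sees every
measurement. They proved that a non-ideal network contains a \emph{W-motif}:
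two agents in one layer who share a source, while each has a source that the
other lacks. This condition does not bound the loss. It is also far from
sufficient, since almost every large network contains W-motifs. For random
networks with three layers and connection probability $1/2$, they showed that
information is preserved, with high probability, exactly when the second layer
is at least as large as the first. They conjectured that at any depth
non-decreasing layer sizes preserve information, and that any intermediate
layer smaller than the first causes a loss. We know of no later progress on
this conjecture. Beyond the second layer an agent's weights depend nonlinearly
on its set of inputs, and theorems about matrices with independent entries do
not apply.

We strengthen both results. Theorem~\ref{T:W} bounds the loss in any network by
a sharp multiple of the number of W-motifs. Theorem~\ref{T:main}, our main
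result, shows that in random networks a different motif decides the question in
both directions. With high probability, the network is ideal if and only if it
contains a \emph{fan}: disjoint paths that lead from all first-layer agents to
a single agent, whose estimate reaches the last layer.

As an example, let connections be present with probability $1/2$, and let $N$
be large. A network with layer sizes $N,N,N,1$ is then very likely to be ideal,
and one with sizes $N,N,N-1,1$ is very likely not to be. With sizes
$N,3N,N-1,1$ the network is again very likely to be ideal, contrary to the
conjecture. Each third-layer agent now hears about $3N/2$ estimates, and can
recover all $N$ measurements from them.

\section{The Model}

A network has $n\ge3$ layers, of sizes $L_1,\dots,L_n$, and we write $N=L_1$.
Edges lead from each layer to the next. The \emph{inputs} of an agent are the
agents with an edge to it. The last layer consists of one \emph{final agent},
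whose inputs are all agents in layer $n-1$. An agent is \emph{relevant} if it
is the final agent or has a directed path to it.

First-layer agent $i$ reports a measurement $x_i\sim\mathcal N(s,\sigma_i^2)$
of an unknown $s\in\R$. The measurements are independent, with precisions
$w_i=\sigma_i^{-2}\in(0,\infty)$. Every other agent knows the network and the
precisions, and reports the maximum-likelihood estimate of $s$ given the
reports of its inputs. An agent with no path from the first layer reports
nothing. The network is \textbf{ideal} if the final estimate $\hat s$ equals
$\hat s_{\rm ideal}=\sum_iw_ix_i/\sum_iw_i$.

\paragraph{Estimates as Projections}
We use the standard geometry of least squares. Let $H=\R^N$ with inner product
$\ip uv=\sum_iw_iu_iv_i$. Write $\one$ for the vector of ones, and $\one_S$ for
the indicator of $S\subseteq[N]=\{1,\dots,N\}$. The statistics
$X(u)=\sum_iw_iu_ix_i$ have means $s\ip u\one$ and covariances $\ip uv$.

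Suppose an agent knows $X(u)$ for all $u$ in a subspace $U$, and let $v$ be the
orthogonal projection of $\one$ onto $U$. For $u\in U$, the statistic $X(u)$ is
unbiased when $\ip uv=1$. By Cauchy--Schwarz, its variance is then smallest for
$u=v/\|v\|^2$. In a Gaussian linear model this is also the maximum-likelihood
estimate. We can therefore describe each agent $a$ by a vector $v_a$:
\begin{equation}\label{E:rec}
\begin{aligned}
v_a&=\one_{\{i\}} &&\text{for first-layer agent } i,\\
v_a&=\text{projection of $\one$ onto }\spn\{v_b: b\text{ is an input of }a\}
&&\text{otherwise.}
\end{aligned}
\end{equation}
The agent reports $X(v_a)/\|v_a\|^2$, which has precision
$\|v_a\|^2=\ip{v_a}\one$. Agents who report nothing have $v_a=0$. If $v$ is the
vector of the final agent, then the precision lost in the network is
\begin{equation}\label{E:loss}
\frac1{\Var(\hat s_{\rm ideal})}-\frac1{\Var(\hat s)}
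=\|\one\|^2-\|v\|^2=\|\one-v\|^2 .
\end{equation}
Thus the network is ideal exactly when $v=\one$. This is the case whenever some
relevant agent has vector $\one$.

\paragraph{Example}
The basic example of \citet{sbbmj} has three measurements of unit variance, and
two second-layer agents with vectors $(1,1,0)$ and $(0,1,1)$. The final vector
is $(\frac23,\frac43,\frac23)$, and the loss is $\frac13$.

\section{Results}

We first bound the loss in an arbitrary network, and then determine which
random networks have no loss.

\subsection{A Graphical Bound on the Loss}

Let $g(a)$ be the set of \emph{sources} of agent $a$, that is, the first-layer
agents with a path to $a$. A first-layer agent is its own source.

\begin{defn}
A \textbf{W-motif} consists of an unordered pair of agents $a,b$ in the same
layer, together with one source from each of $g(a)\setminus g(b)$,
$g(a)\cap g(b)$ and $g(b)\setminus g(a)$.
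\end{defn}

\begin{theorem}\label{T:W}
If every first-layer agent is relevant and the network contains $W$ W-motifs,
then
\[
\frac1{\Var(\hat s_{\rm ideal})}-\frac1{\Var(\hat s)}\le\frac W3\,\max_iw_i .
\]
For every $W\ge0$ and $n\ge3$, some network attains equality.
\end{theorem}

The case $W=0$ is Theorem~1 of \citet{sbbmj}. The proof is in
Appendix~\ref{A:W}. The idea is that an agent may discard any input that takes
part in at least three motifs for each source that only this input supplies.
Once such inputs are gone, only six small configurations remain.

\subsection{Ideal Random Networks}

Fix $p\in(0,1)$. In a \emph{random network}, each possible edge into layers
$2,\dots,n-1$ is present independently with probability $p$.

\begin{defn}
A \textbf{fan} is a family of $N$ directed paths, one from each first-layer
agent, that end at the same relevant agent and share no other agent. A
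\textbf{hub} is a relevant agent with at least $N$ inputs, such that every
earlier layer has at least $N$ agents.
\end{defn}

\begin{theorem}\label{T:main}
For every $n\ge3$ and $p\in(0,1)$ there are $C,c>0$ with the following
property. For all layer sizes and all precisions, with probability at least
$1-CN^{-c}$ the following statements about the random network are either all
true or all false:
\begin{enumerate}
\item[(i)] it is ideal;
\item[(ii)] it contains a fan;
\item[(iii)] it contains a hub.
\end{enumerate}
\end{theorem}

Some exceptional networks must be allowed. A binary tree with four sources is
ideal and has no fan. Duplicating a second-layer agent in the basic example
creates a fan and leaves the loss unchanged.

Since hubs are defined by in-degrees, we can now compute the probability that a
network is ideal.

\begin{cor}\label{C:main}
Fix $n\ge3$ and $p\in(0,1)$.
\begin{enumerate}
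\item[(a)] If $L_k\ge N$ for all $k<n$, then
$P(\hat s=\hat s_{\rm ideal})=1-O(N^{-c})$.
\item[(b)] Otherwise let $b<n$ be the first layer with $L_b<N$, and put
\[
\Theta=\sum_{k=2}^bL_k\,P\big(\mathrm{Bin}(L_{k-1},p)\ge N\big),
\qquad L_{\min}=\min_{k<n}L_k .
\]
Then $P(\hat s=\hat s_{\rm ideal})\le\Theta+O(N^{-c})$, and
\[
P(\hat s=\hat s_{\rm ideal})=1-e^{-\Theta}+O\big(N^{-c}+L_{\min}^{-1}\big).
\]
\end{enumerate}
\end{cor}

\begin{proof}
In case (a) the final agent is a hub. In case (b) the hubs are the relevant
agents in layers $2,\dots,b$ with at least $N$ inputs. Ignoring relevance, the
expected number of such agents is $\Theta$, which gives the first bound. Their
in-degrees are independent, and $0\le e^{-L\tau}-(1-\tau)^L\le1/L$ for
$\tau\in[0,1]$. So one of them exists with probability
$1-e^{-\Theta}+O(1/L_{\min})$. The first of them, in order of layer and index,
is chosen independently of all edges into later layers. It is therefore
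relevant with probability at least $1-n(1-p)^{L_{\min}}$.
\end{proof}

\paragraph{The Multilayer Conjecture}
Part (a) proves the first half of the conjecture of \citet{sbbmj}, and does not
need the layer sizes to be monotone. Part (b) reveals a second critical layer
size, $N/p$. Fix $\delta>0$ and let $N\to\infty$.
\begin{itemize}
\item If $L_k\le(1-\delta)N/p$ for all $2\le k<b$, then $\Theta\to0$, and the
network is ideal with probability tending to $0$.
\item If $L_k\ge(1+\delta)N/p$ for some $k<b$, and $L_{\min}\to\infty$, then
$\Theta\to\infty$, and the network is ideal with probability tending to $1$.
\end{itemize}
The second half of the conjecture thus holds in the first case and fails in the
second. The four-layer simulations that suggested it had $L_2=L_1$, and so
belong to the first case. Taking $n=3$ also proves the separate conjecture in
the same paper that the three-layer transition occurs for every $p\in(0,1)$.

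\paragraph{Outline of the Proof}
Given one layer, the vectors in the next are independent and identically
distributed. We need $N$ of them to span $H$, and $N-1$ of them not to span
$\one$. As in the method of \citet{komlos}, see also \citet{bollobas}, this
follows if a new vector is unlikely to lie in the span of its predecessors. The
usual tool for this step is the Littlewood--Offord inequality. Its direct
analogue for projections is false.

\begin{rem}
Let $u_1,\dots,u_N$ have Gram matrix $1/(\tau_i+\tau_j)$, with distinct
$\tau_j>0$. Define $t$ and $y$ by $\ip t{u_j}=1$ and $\ip y{u_j}=1/\tau_j$. If
$\sum_{j\in S}\alpha_ju_j$ is the projection of $t$ onto
$\spn\{u_j:j\in S\}$, the normal equations give
\[
1-\sum_{j\in S}\frac{\alpha_j}{\tau+\tau_j}
=\prod_{j\in S}\frac{\tau-\tau_j}{\tau+\tau_j}.
\]
Setting $\tau=0$ shows that the projection is orthogonal to $y$ exactly when
$|S|$ is even. Half of all projections lie in one hyperplane, although every
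single input affects whether they do.
\end{rem}

We show that any such concentration forces the covariances of a bounded number
of inputs, conditional on the other inputs, to satisfy a fixed polynomial
equation (Lemma~\ref{L:alg}). We then prove by induction over the layers that
polynomial equations are unlikely to hold. Control of a high degree in one
layer gives control of a lower degree in the next. Appendix~\ref{A:reg} sets up
this induction, Appendix~\ref{A:step} proves the inductive step, and
Appendix~\ref{A:main} deduces Theorem~\ref{T:main}.

\section{Conclusion}

We examined two ways in which the graph of a feedforward network controls the
loss of information. In any network, the number of W-motifs bounds the loss,
with a constant that does not grow with depth. Random networks have very many
W-motifs, and there the outcome is decided by whether some relevant agent
receives $N$ reports along disjoint routes. A narrow layer causes a loss unless
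such an agent occurs in or before it.

Our exponent $c$ is small, depends on the depth, and is unlikely to be optimal.
We have not treated sparse networks or networks whose depth grows with $N$.
Theorem~\ref{T:main} also concerns exact reports only. Agents may need large
weights of both signs to remove redundancy, and we do not know how much noise
in communication they can tolerate.

\appendix

\section{Proof of Theorem~\ref{T:W}}\label{A:W}

Rescale so that $\max_iw_i=1$. Then $\|f\|^2\le\sum_if_i^2$ for all $f\in H$.
For a set $\cF$ of agents in layer $k$, put $g(\cF)=\bigcup_{a\in\cF}g(a)$, and
let $\delta(\cF)$ be the squared distance from $\one_{g(\cF)}$ to
$\spn\{v_a:a\in\cF\}$. Let $W(\cF)$ count the motifs whose two agents are in
$\cF$, together with the motifs in layers before $k$ whose three sources are in
$g(\cF)$. We prove
\begin{equation}\label{E:W}
\delta(\cF)\le W(\cF)/3
\end{equation}
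by induction on $k$, and then on $|\cF|$. Applied to the inputs of the final
agent, this gives the theorem by Eq.~\eqref{E:loss}. If $k=1$ or $\cF$ is
empty, then $\delta(\cF)=0$.

\paragraph{Single agents}
Put $\rho_a=\one_{g(a)}-v_a$, and let $\mathcal I$ be the set of inputs of $a$.
Their vectors are supported in $g(a)$, so $v_a$ is the projection of
$\one_{g(a)}$ onto their span. Hence
\[
\delta(\{a\})\le\|\rho_a\|^2=\delta(\mathcal I)\le W(\mathcal I)/3\le W(\{a\})/3 .
\]
In particular, $\rho_a=0$ if $|g(a)|\le2$.

If $|g(a)|=3$, we also have $\|\rho_a\|^2\le\frac13$. Indeed, passing from $a$
to an input with the same sources cannot decrease this error, so we may assume
that every input has at most two sources. The input vectors are then
indicators. Either some of them partition $g(a)$, or two of them indicate
distinct pairs, and in that case coefficients $\frac23,\frac23$ give squared
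error at most $\frac13$. Thus
\begin{equation}\label{E:three}
\|\rho_a\|\le\varepsilon_a/\sqrt3\quad\text{if }|g(a)|=3,
\qquad\text{where }\varepsilon_a=\min\{1,W(\{a\})\}.
\end{equation}

\paragraph{Reduction}
Let $|\cF|\ge2$, and say that two agents \emph{meet} if they share a source. If
$\cF$ splits into two nonempty parts that do not meet, then $\delta$ is
additive and $W$ is superadditive over the parts. We may therefore assume that
$\cF$ is connected under meeting.

For $b\in\cF$, let $\pi_b$ be the number of its \emph{private} sources, those
shared with no other agent in $\cF$, and put
\[
\kappa_b=\sum_{a\in\cF\setminus\{b\}}|g(a)\cap g(b)|\,|g(a)\setminus g(b)| .
\]
Then $\delta(\cF)\le\delta(\cF\setminus\{b\})+\pi_b$ and
$W(\cF)\ge W(\cF\setminus\{b\})+\pi_b\kappa_b$. Induction applies if $\pi_b=0$
or $\kappa_b\ge3$. So assume that $\pi_b\ge1$ and $\kappa_b\le2$ for all $b$.

Every agent now has both a private and a shared source. An agent $a$ that meets
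$b$ contributes at least $|g(a)|-1$ to $\kappa_b$. Hence every source set is a
pair or a triple. If $|\cF|\ge3$, some $b$ meets two agents. Both have pairs as
source sets, and $b$ meets no one else. If $g(b)$ is a pair, all three agents
share one source, and none of them can meet a fourth. If $g(b)$ is a triple,
each of the other two meets only $b$.

\paragraph{The remaining cases}
Up to relabeling, six configurations are left. Let $\varepsilon$ be the sum of
$\varepsilon_a$ over the agents in $\cF$ with three sources. The table gives
coefficients $c_a$, an upper bound on
$\|\one_{g(\cF)}-\sum_ac_av_a\|^2$, and a lower bound on $W(\cF)$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l|l}
\text{source sets}&\text{coefficients}&\text{squared error}&W(\cF)\\\hline
12,\ 23&\frac23,\frac23&\frac13&1\\
12,\ 13,\ 14&\frac12,\frac12,\frac12&1&3\\
123,\ 14,\ 25&0,1,1&1&4\\
123,\ 34&\frac34,\frac12&\frac3{16}(1+\varepsilon)^2+\frac14&2+\varepsilon\\
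123,\ 234\quad(\varepsilon=0)&\frac23,\frac23&\frac49&2\\
123,\ 234\quad(\varepsilon_{234}=1)&1,0&1+\frac13(\varepsilon-1)&2+\varepsilon\\
123,\ 345&\frac35,\frac35&\frac1{25}(17+6\sqrt3\,\varepsilon+3\varepsilon^2)&4+\varepsilon
\end{array}
\]
To check the third column, write the error as $f+\sum_ac_a\rho_a$, where
$f=\one_{g(\cF)}-\sum_ac_a\one_{g(a)}$, and use Eq.~\eqref{E:three}. In the
fourth row $\varepsilon\le1$ and $f=\frac14(1,1,-1,2)$, and we apply the
triangle inequality on the first three coordinates. In the last row
$\varepsilon\le2$ and $f=\frac15(2,2,-1,2,2)$. There we expand the square, and
use that the restriction of $f$ to either triple has norm at most $\frac35$. In
every row the third entry is at most one third of the fourth, which proves
Eq.~\eqref{E:W}.

For equality with $W\ge1$, place $W$ disjoint copies of the basic example in
the first two layers. Let each later layer consist of one agent who hears the
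whole preceding layer. The loss is $W/3$. For $W=0$, take a path.\qed

\section{Regular Distributions}\label{A:reg}

From now on,
\[
\theta=\min\{p,1-p\},\qquad \ell=\lceil\log^2N\rceil,\qquad h=\lceil\log^3N\rceil .
\]
We assume that $N$ is sufficiently large. All constants, including the lower
bound on $N$, depend only on $p$, $n$ and the parameters $D,c$ below. They
never depend on the precisions, the layer sizes, or the particular distribution
$\nu$. We write $\mu$ for the law of a random subset of a given index set that
contains each index independently with probability $p$.

Let $\binom M{\le k}=\sum_{i\le k}\binom Mi$. We often use that for each
$\epsilon>0$ there is $\gamma>0$ with $\binom M{\le3\gamma N}\le e^{\epsilon N}$
for all $M\le2N/\theta$. Every distribution on $H$ that we consider is a
mixture of finitely many atoms and a standard Gaussian. The events below are
then semialgebraic, and so measurable.

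\begin{defn}
Let $\nu$ be a distribution on $H$, let $D\ge1$ be an integer, and let $0<c<1$.
A subspace $Y\subseteq H$ is \textbf{$(D,c)$-diffuse} for $\nu$ if:
\begin{enumerate}
\item[(D1)] Whenever $y_1,\dots,y_m\in Y$ are linearly independent, with
$1\le m\le D$, and $Q$ is a nonzero polynomial of degree at most $D$,
\[
\nu\{v:Q(\Lambda v)=0\}\le N^{-c},\qquad\text{where }
\Lambda v=(\ip{y_1}v,\dots,\ip{y_m}v).
\]
\item[(D2)] $\nu(Z^\perp)\le e^{-c\ell}$ for every $\ell$-dimensional subspace
$Z\subseteq Y$.
\end{enumerate}
The distribution $\nu$ is \textbf{$(D,c)$-regular} if:
\begin{enumerate}
\item[(R1)] $\nu(V)\le1-c$ for every proper subspace $V$.
\item[(R2)] $\nu(V)\le e^{-cN}$ for every subspace $V$ of dimension at most $cN$.
\item[(R3)] With probability at least $1-e^{-cN}$, the orthogonal complement of
$\lceil\theta N/4\rceil$ independent samples from $\nu$ is $(D,c)$-diffuse.
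\end{enumerate}
\end{defn}

Subspaces of a diffuse space are diffuse, and decreasing $c$ weakens every
condition. We begin with two standard facts. The second is the counting form of
the box theorem of \citet{erdos64}.

\begin{lemma}\label{L:sample}
Suppose that $\nu$ satisfies (R1), and let $X$ be a subspace of dimension at
most $k$. The probability that some nonzero vector of $X$ is orthogonal to $M$
independent samples from $\nu$ is at most $\binom M{\le k}(1-c)^{M-k}$.
\end{lemma}

\begin{proof}
Expose the samples in turn, and consider the subspace of $X$ orthogonal to
those seen so far. While it is nonzero, its dimension drops with conditional
probability at least $c$. On the event in question it drops fewer than $k$
times. Sum over the possible sets of times at which it drops.
\end{proof}

\begin{lemma}\label{L:box}
Suppose that independent random variables $X_1,\dots,X_r$ satisfy a condition
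with probability $\epsilon$. Take $q$ independent copies of each. With
probability at least $\epsilon^{q^r}$, all $q^r$ ways of choosing one copy of
each variable satisfy the condition.
\end{lemma}

\begin{proof}
Replace one variable at a time by its $q$ copies. Conditioning on all other
variables and applying Jensen's inequality shows that the new probability is at
least the $q$th power of the old one.
\end{proof}

The next proposition starts the induction. Its proof uses an observation of
\citet{odlyzko} and the decoupling method of \citet{ctv}. Much sharper bounds
of type (D1) are known for sums of randomly signed vectors \citep{fks,gk}.

\begin{prop}\label{P:base}
For every $D$ there is $c>0$ such that the law of $\one_S$, where
$S\subseteq[N]$ has law $\mu$, is $(D,c)$-regular.
\end{prop}

\begin{proof}
On a subspace of dimension $k$, some $k$ coordinates determine the others. Its
measure is therefore at most $(1-\theta)^{N-k}$. This gives (R1), (R2) and (D2).

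Let $K=\lfloor\gamma N\rfloor$ with $\gamma>0$ small, and apply
Lemma~\ref{L:sample} to the $\binom NK$ coordinate subspaces of dimension $K$.
Except with exponentially small probability, every nonzero vector in the
orthogonal complement $Y$ of $\lceil\theta N/4\rceil$ samples has more than $K$
nonzero coordinates. It remains to check (D1) for such a $Y$.

The vectors $\lambda_j=\Lambda\one_{\{j\}}$ still span $\R^m$ after any $K$ of
them are removed. They therefore contain $\lfloor K/D\rfloor$ disjoint bases.
We may assume that $r=\deg Q\ge1$. Partition $[N]$ into $r$ blocks, each
containing $\lfloor K/D^2\rfloor$ of these bases. Let $X_i$ be the sum of
$\lambda_j$ over the elements $j$ of $S$ in block $i$, and let $X_i'$ be an
independent copy. The alternating sum of the $2^r$ values of
$Q(X_1+\dots+X_r)$ obtained by priming some of the terms equals
$B(X_1-X_1',\dots,X_r-X_r')$. Here $B$ is the $r$th derivative of $Q$, a
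nonzero multilinear form. By Lemma~\ref{L:box},
\[
P\big(Q(\Lambda\one_S)=0\big)^{2^r}\le P\big(B(X_1-X_1',\dots,X_r-X_r')=0\big).
\]

A sum of $k$ nonzero numbers with independent uniform signs vanishes with
probability $O(k^{-1/2})$ \citep{erdos45}. A nonzero linear form in $X_i-X_i'$
has $\Omega(N)$ nonzero coefficients. Independently, each of them appears with
probability $2p(1-p)$, and then has a uniform sign. So the form vanishes with
probability $O(N^{-1/2})$. Substitute the arguments into $B$ one at a time. At
each step the result stays nonzero unless one such linear form vanishes. The
right side above is thus $O(N^{-1/2})$, and (D1) follows.
\end{proof}

Given $u_1,\dots,u_L\in H$ and $S\subseteq[L]$, write $u_S$ for the family
$(u_j)_{j\in S}$, $U_S$ for its span, and $P_S$ for the orthogonal projection
onto $U_S$. An agent with input set $S$ has vector $v_S=P_S\one$.

We say that $j$ \textbf{moves} $y$ at $S$ if
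$P_{S\cup\{j\}}y\ne P_{S\setminus\{j\}}y$, and that $j$ is \textbf{idle} at $S$
if it does not move $\one$. Directly from the definition:
\begin{enumerate}
\item[(M1)] An index $j\notin S$ moves $y$ if and only if
$\ip{y-P_Sy}{u_j}\ne0$.
\item[(M2)] If $u_S$ is linearly independent, then $j\in S$ moves $y$ if and
only if $u_j$ has a nonzero coefficient in $P_Sy$.
\end{enumerate}
Call $S$ \textbf{moderate} if $\theta N/3\le|S|\le N-\ell$.

\begin{lemma}\label{L:reg}
Let $\nu$ be $(D,c)$-regular, let $N\le L\le2N/\theta$, and let
$u_1,\dots,u_L$ be independent samples from $\nu$. There is a constant $c_1>0$
such that the following hold, for any fixed moderate set $S$.
\begin{enumerate}
\item[(a)] With probability at least $1-N^{-c_1}$, both $u_1,\dots,u_N$ and
$\one,u_1,\dots,u_{N-1}$ are bases of $H$.
\item[(b)] For fixed $T$ with $|T|\le N-\ell$, the family $(\one,u_T)$ is
linearly independent with probability at least $1-e^{-c_1\ell}$.
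\item[(c)] With probability at least $1-e^{-c_1\ell}$, at most $N^{1-c/2}$
indices are idle at $S$.
\item[(d)] Let $j_1,\dots,j_d\notin S$ be distinct, with $d\le D$ and
$|S|+d\le N-\ell$. Let $G$ be the Gram matrix of the vectors
$u_{j_i}-P_Su_{j_i}$. A fixed nonzero polynomial of degree at most $D$ in the
entries $G_{ik}$, $i<k$, vanishes with probability at most $N^{-c_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) and (b). The probability that $u_i\in\spn(\one,u_1,\dots,u_{i-1})$ is
non-decreasing in $i$. For $i\ge N-\ell$, the orthogonal complement of this
span is diffuse except with probability $e^{-cN}$, and its dimension is at
least $N-i$. By (D2), the probability is at most $2e^{-c\ell}$ for $i=N-\ell$,
and hence for all smaller $i$. By (D1), it is at most $2N^{-c}$ for $i\le N-1$.
If $\one$ is omitted, the last bound also holds for $i=N$. Summing over $i$
proves both parts.

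(c) Put $k=\lceil N^{1-c/2}\rceil$. Suppose that $(\one,u_S)$ is linearly
independent and that $I$ is a set of $k$ idle indices. By (M2),
$v_{S\setminus I}=v_S$. Using also (M1), the vector $z=\one-v_{S\setminus I}$
is nonzero and orthogonal to $u_j$ for all $j\in I$. For fixed $I$, this vector
depends only on $u_{S\setminus I}$ and lies in $U_{S\setminus I}^\perp$. That
space is diffuse except with probability $e^{-cN}$. By (D1), such an $I$ exists
with probability at most $\binom Lk(e^{-cN}+N^{-ck})$. Since
$\binom Lk\le(2eN^{c/2}/\theta)^k=e^{o(N)}$, this is at most $e^{-\sqrt N}$.
Now use (b).

(d) Expose $u_S$, and assume that $U_S^\perp$ is diffuse. Then expose
$u_{j_1},\dots,u_{j_d}$ in turn. Put $y_i=u_{j_i}-P_Su_{j_i}\in U_S^\perp$.
Step $k$ reveals the entries $G_{ik}=\ip{y_i}{u_{j_k}}$ with $i<k$. Suppose
that before step $k\ge2$ the vectors $y_1,\dots,y_{k-1}$ are linearly
independent, and the polynomial is nonzero as a function of the unrevealed
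entries. Expand it in the entries revealed after step $k$. Some coefficient is
a nonzero polynomial in $(G_{ik})_{i<k}$, and by (D1) it vanishes with
probability at most $N^{-c}$. Linear dependence of the $y_i$ is covered by (b).
Summing over the steps gives the claim.
\end{proof}

\section{Regularity Passes to the Next Layer}\label{A:step}

Given $u_1,\dots,u_L$ and $c$, let $\cG$ be the family of sets $S\subseteq[L]$
such that $\theta N/2\le|S|\le N-h$, the family $u_S$ is linearly independent,
and at most $N^{1-c/2}$ indices are idle at $S$. Define a distribution $\nu'$
as follows. Draw $S$ from $\mu$. If $S\in\cG$, return $v_S$. Otherwise return
an independent standard Gaussian vector of $H$. The Gaussian is only a device
for setting bad sets aside, as it gives no mass to the zero set of a nonzero
polynomial.

\begin{prop}\label{P:step}
For every $D$ there is $D'$ such that for every $c\in(0,1)$ there is $c'>0$
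with the following property. Let $N\le L\le2N/\theta$, and let $u_1,\dots,u_L$
be independent samples from a $(D',c)$-regular distribution. With probability
at least $1-N^{-c'}$, the distribution $\nu'$ is $(D,c')$-regular and
\begin{equation}\label{E:bad}
\mu\{S\notin\cG:|S|\le N-h\}\le N^{-2}.
\end{equation}
\end{prop}

\subsection{Concentration Forces an Algebraic Relation}

Put $r=D+2$, choose a prime $q$ with $q^2>4^D+r^2q$, and put $d=rq$. For
$S,I\subseteq[L]$ let
\[
E(S,I)=U_{S\cup I}\cap U_{S\setminus I}^\perp .
\]
This space depends only on $I$ and $S\setminus I$. Let $\Lambda:H\to\R^m$ be
linear, with $1\le m\le D$, and let $Q$ be a nonzero polynomial of degree at
most $D$. An $r$-element set $I$ is a \textbf{witness} at $S$ if
\begin{enumerate}
\item[(W1)] no index of $I$ is idle at $S$;
\item[(W2)] $\Lambda$ maps $E(S,I)$ onto $\R^m$;
\item[(W3)] $Q(\Lambda v_{S\triangle I})=0$, where $\triangle$ denotes the
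symmetric difference.
\end{enumerate}
A \emph{transversal} of an $r\times q$ array consists of one entry from each
row.

The next lemma is deterministic. It compares the quadratically many entries of
a covariance matrix with a smaller number of parameters. \citet{bateni} also
use generic covariance matrices, to bound the size of exact networks from
below.

\begin{lemma}\label{L:alg}
There is a nonzero polynomial $\Phi$ in $\binom d2$ variables, depending only
on $D$, with the following property. Let $J$ be an $r\times q$ array of
distinct indices, and let $u_{S\cup J}$ be linearly independent. Suppose that
for some $\Lambda$ and $Q$, every transversal of $J$ is a witness at $S$. Then
$\Phi$ vanishes at the off-diagonal entries of the Gram matrix $G$ of the
vectors $\tilde u_j=u_j-P_{S\setminus J}u_j$, $j\in J$.
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates centered at $v_S$.}
Consider the points $v_{S\setminus J}+\sum_{j\in J}\alpha_j\tilde u_j$. Put
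$b_j=\ip\one{\tilde u_j}$ and $z=b-G\alpha$. The matrix $G$ is positive
definite. For $T\subseteq J$, the point $v_{(S\setminus J)\cup T}$ is thus the
unique solution of $z_j=0$ for $j\in T$ and $\alpha_j=0$ for $j\notin T$.

Let $A=J\cap S$ and $B=J\setminus S$. Put $\xi=(-z_A,\alpha_B)$ and
$\xi'=(\alpha_A,z_B)$. The map $\alpha\mapsto\xi$ is an affine bijection.
Solving for $\alpha_A$ gives $\xi'=\beta-M\xi$ for a fixed vector $\beta$,
where
\[
M=\begin{pmatrix}
-G_{AA}^{-1}&G_{AA}^{-1}G_{AB}\\
G_{BA}G_{AA}^{-1}&G_{BB}-G_{BA}G_{AA}^{-1}G_{AB}
\end{pmatrix}.
\]
This is the sweep operator of regression analysis \citep{goodnight}. The matrix
$M$ is symmetric, and $G$ is a rational function of it:
\begin{equation}\label{E:unsweep}
G_{AA}=-M_{AA}^{-1},\qquad G_{AB}=-M_{AA}^{-1}M_{AB},\qquad
G_{BB}=M_{BB}-M_{BA}M_{AA}^{-1}M_{AB}.
\end{equation}

The point with coordinates $\xi$ has the form $v_S+\sum_j\xi_je_j$, with
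linearly independent $e_j$. For $I\subseteq J$, the equations for
$v_{S\triangle I}$ become $\xi_j=0$ for $j\notin I$ and $\xi_j'=0$ for
$j\in I$. They have a unique solution, so $M_{II}$ is invertible and
\[
v_{S\triangle I}=v_S+\sum_{j\in I}(M_{II}^{-1}\beta_I)_j\,e_j .
\]
In particular $M_{jj}\ne0$, and (W1) gives $\beta_j\ne0$ for all $j\in J$.

The vectors $(e_j)_{j\in I}$ span the directions along which $\xi_j$ is
constant for all $j\notin I$. These are the vectors in
$\spn(\tilde u_{A\cup I})$ that are orthogonal to $\tilde u_{A\setminus I}$,
and they form $E(S,I)$. Put $\lambda_j=\Lambda e_j$ and
$\tilde Q(\cdot)=Q(\Lambda v_S+\cdot)$. For every transversal $I$, the vectors
$(\lambda_j)_{j\in I}$ span $\R^m$ by (W2), and by (W3),
\begin{equation}\label{E:cond}
\tilde Q\Big(\sum_{j\in I}(M_{II}^{-1}\beta_I)_j\,\lambda_j\Big)=0 .
\end{equation}

\emph{Step 2: each transversal imposes a nontrivial condition.}
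Call $\tilde Q$ and $(M_{jj},\beta_j,\lambda_j)_{j\in J}$ the
\emph{parameters}. They range over a space of dimension at most
$4^D+(D+2)d=4^D+r^2q$. Call them \emph{admissible} if $\tilde Q\ne0$, all
$M_{jj}$ and $\beta_j$ are nonzero, and $(\lambda_j)_{j\in I}$ spans $\R^m$ for
every transversal $I$.

Fix admissible parameters, and let the off-diagonal entries of the symmetric
matrix $M_{II}$ vary. We claim that the left side of Eq.~\eqref{E:cond} is a
nonzero rational function of them. Let $\Delta$ be the diagonal part of
$M_{II}$. The vector $\zeta=\Delta^{-1}\beta_I$ has no zero entry. The
derivative of $M_{II}\mapsto M_{II}^{-1}\beta_I$ at $\Delta$ sends a symmetric
matrix $X$ with zero diagonal to $-\Delta^{-1}X\zeta$. If
$\eta^{\mathrm T}X\zeta=0$ for all such $X$, then
$\eta_i/\zeta_i=-\eta_j/\zeta_j$ for all $i\ne j$. As $r\ge3$, this forces
$\eta=0$. The derivative is therefore onto, and the values of
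$M_{II}^{-1}\beta_I$ contain a nonempty open set. Since the $\lambda_j$ span
$\R^m$, so do the values of the argument of $\tilde Q$. This proves the claim.

\emph{Step 3: counting dimensions.}
We use four standard facts about semialgebraic sets
(\citealp[Section~2.8]{bcr}; \citealp[Chapter~4]{vdd}). Dimension is additive
over products. It does not increase under semialgebraic maps. It is at most the
dimension of a projection plus the largest dimension of a fiber. A set of
dimension less than $k$ in $\R^k$ lies in the zero set of a nonzero polynomial.

Identify $J$ with $[r]\times\mathbb Z_q$, and consider the $q^2$ transversals
$\{(i,x+iy):i\in[r]\}$ with $x,y\in\mathbb Z_q$. Since $q>r$ is prime, any two
of them share at most one element. Their equations \eqref{E:cond} thus involve
disjoint sets of off-diagonal entries of $M$. By Step~2, for fixed admissible
parameters the solutions of all $q^2$ equations form a set of dimension at most
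$\binom d2-q^2$. Letting the parameters vary, we find that $M$ lies in a
semialgebraic set of dimension at most
\[
\binom d2-q^2+4^D+r^2q<\binom d2 ,
\]
which depends only on $D$ and $m$. By Eq.~\eqref{E:unsweep}, the off-diagonal
part of $G$ lies in a semialgebraic set of dimension less than $\binom d2$,
which depends only on $D$, $m$ and $A\subseteq[r]\times\mathbb Z_q$. Let $\Phi$
be a nonzero polynomial that vanishes on the union of these sets over the
finitely many choices of $m$ and $A$.
\end{proof}

For the rest of this appendix, take $D'=\max\{d,\deg\Phi\}$, and let
$u_1,\dots,u_L$ be as in Proposition~\ref{P:step}.

\subsection{Anti-concentration of Projections}

Let $K=\lfloor\gamma N\rfloor$, where $\gamma>0$ is a constant to be chosen in
terms of $c$ and $\theta$. A subspace $Y$ is \textbf{mobile} at $T$ if every
nonzero $y\in Y$ is moved at $T$ by more than $K$ indices.

\begin{lemma}\label{L:anti}
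For every $\gamma>0$ there is $c_2>0$ such that, with probability at least
$1-N^{-c_2}$, both of the following hold.
\begin{enumerate}
\item[(a)] For all linearly independent $y_1,\dots,y_m\in H$, with
$1\le m\le D$ and span $Y$, and all $\Lambda,Q$ as in (D1),
\[
\mu\{T\in\cG:Y\text{ is mobile at }T,\ Q(\Lambda v_T)=0\}\le N^{-c_2}.
\]
\item[(b)] For every subspace $Y$ of dimension $\ell$,
\[
\mu\{T\in\cG:Y\text{ is mobile at }T,\ v_T\perp Y\}\le e^{-c_2\ell}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We start with an observation used in both parts. Let $Y$ be mobile at $T$, and
draw $j_1,j_2,\dots$ independently and uniformly from $[L]$. Let $Y_i$ be the
subspace of vectors in $Y$ that none of $j_1,\dots,j_i$ moves at $T$. While
$Y_i\ne0$, the next draw lowers its dimension with probability at least $K/L$.
The operator $P_{T\cup\{j\}}-P_{T\setminus\{j\}}$ is the projection onto
$E(T,\{j\})$, and this space lies in $E(T,I)$ if $j\in I$. Hence
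\begin{equation}\label{E:mobile}
Y_i=0\quad\Longrightarrow\quad Y\cap E(T,\{j_1,\dots,j_i\})^\perp=0 .
\end{equation}

(a) Let $\cS$ be the family of sets with $\theta N/2-r\le|S|\le N-h+r$. Draw
$S$ from $\mu$. Independently, draw a uniform index $j$ and an $r\times q$
array $J$ of independent uniform indices. With $u_1,\dots,u_L$ held fixed, let
$\eta_1$ be the probability that $S\in\cS$ and $j$ is idle at $S$. Let $\eta_2$
be the probability that $S\in\cS$ and at least one of the following occurs: $J$
has a repeated entry, $u_{S\cup J}$ is linearly dependent, or $\Phi$ vanishes
as in Lemma~\ref{L:alg}. Apply Lemma~\ref{L:reg}(b)--(d) for fixed $S$ and $J$,
with $S\setminus J$ in part (d). This gives
\[
\E\eta_1\le N^{-c/2}+e^{-c_1\ell},\qquad
\E\eta_2\le d^2/L+e^{-c_1\ell}+N^{-c_1}.
\]
By Markov's inequality, there is $c_3>0$ such that $\eta_1,\eta_2\le N^{-c_3}$
with probability at least $1-N^{-c_3}$. This event does not involve $\Lambda$
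or $Q$. Fix vectors $u_j$ for which it holds.

Now fix $\Lambda$ and $Q$, and let $\cZ$ be the family whose measure we must
bound. Draw $T$ from $\mu$, and independently draw $I=\{j_1,\dots,j_r\}$. Put
$S=T\triangle I$. Condition (W2) is equivalent to $Y\cap E(S,I)^\perp=0$, and
$E(S,I)=E(T,I)$. So if $T\in\cZ$, then by Eq.~\eqref{E:mobile} the indices are
distinct and satisfy (W2) and (W3) at $S$ with probability at least
$(K/L)^r-r^2/L$. This exceeds a constant $c_4>0$.

Let $\omega(S)$ be the probability that $\{j_1,\dots,j_r\}$ is a witness at $S$
if $S\in\cS$, and let $\omega(S)=0$ otherwise. Change variables from $T$ to
$S$, using $\mu(S)\ge\theta^r\mu(S\triangle I)$, and then discard the cases in
which (W1) fails. We obtain
\[
\sum_S\mu(S)\,\omega(S)\ge c_4\theta^r\mu(\cZ)-r\eta_1 .
\]
On the other hand, Jensen's inequality and Lemmas~\ref{L:box} and~\ref{L:alg}
give
\[
\Big(\sum_S\mu(S)\,\omega(S)\Big)^{q^r}\le\sum_S\mu(S)\,\omega(S)^{q^r}\le\eta_2 .
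\]
Therefore $c_4\theta^r\mu(\cZ)\le r\eta_1+\eta_2^{1/q^r}$, which proves (a).

(b) We first extend Odlyzko's observation to projections. Let $R$ and $I$ be
disjoint, with $u_{R\cup I}$ linearly independent. Give the sets $T$ with
$T\setminus I=R$ the conditional law $\mu_I$. Let $\cA$ be a nonempty family of
such sets, at each of which no index of $I$ is idle. Write $\dim\cA$ for the
dimension of the affine hull of $\{v_T:T\in\cA\}$. We claim that
\begin{equation}\label{E:odl}
\mu_I(\cA)\le(1-\theta)^{|I|-\dim\cA}.
\end{equation}
We use induction on $|I|$, the empty case being trivial. Pick $j\in I$, and
split $\cA$ into the family $\cA_0$ of sets without $j$ and the family $\cA_1$
of sets with $j$. If one of them is empty, then fixing the status of $j$ costs
a factor of at most $1-\theta$, and induction applies. Otherwise, by (M2), the
subspace $U_{(R\cup I)\setminus\{j\}}$ contains the points of $\cA_0$ and none
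of $\cA_1$. By (M1), the hyperplane $\{v:\ip{\one-v}{u_j}=0\}$ contains the
points of $\cA_1$ and none of $\cA_0$. Both parts thus have dimension at most
$\dim\cA-1$. By induction, each has measure at most
$(1-\theta)^{|I|-\dim\cA}$ given the status of $j$. This proves
Eq.~\eqref{E:odl}.

Now let $k=\lceil4\ell L/K\rceil=O(\ell)$. Draw $T$ from $\mu$, and
independently draw $I=\{j_1,\dots,j_k\}$. Let $\eta_3$ be the probability that
$|T|\le N-h$ and $u_{T\cup I}$ is linearly dependent. Since $h-k\ge\ell$,
Lemma~\ref{L:reg}(b) gives $\E\eta_3\le e^{-c_1\ell}$. So
$\eta_3\le e^{-c_1\ell/2}$, except with probability $e^{-c_1\ell/2}$. Again
this event does not involve $Y$.

Fix $Y$, let $\cZ$ be the family in (b), and suppose that $T\in\cZ$. The
expected number of draws until $Y_i=0$ is at most $\ell L/K$, so $Y_k=0$ with
probability at least $3/4$. Some index of $I$ is idle at $T$ with probability
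at most $kN^{-c/2}\le1/4$. Hence, with probability at least
$\mu(\cZ)/2-\eta_3$ over $T$ and $I$, both of the following hold:
\begin{itemize}
\item $u_{T\cup I}$ is linearly independent and $Y\cap E(T,I)^\perp=0$;
\item $v_T\perp Y$ and no index of $I$ is idle at $T$.
\end{itemize}
The first statement depends only on $I$ and $T\setminus I$. Condition on these,
and suppose that it holds. Differences of points $v_T$ that satisfy the second
statement lie in $E(T,I)\cap Y^\perp$, which has dimension $|I|-\ell$. By
Eq.~\eqref{E:odl}, the second statement has conditional probability at most
$(1-\theta)^\ell$. Thus $\mu(\cZ)\le2\eta_3+2(1-\theta)^\ell$.
\end{proof}

\subsection{Proof of Proposition~\ref{P:step}}

Sets of size less than $\theta N/2$ have exponentially small total measure. So
Eq.~\eqref{E:bad} follows from Lemma~\ref{L:reg}(b),(c) and Markov's
inequality.

Next, consider the property
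\begin{equation}\label{E:up}
u_I\text{ is linearly independent and }U_I\cap U_{[L]\setminus I}^\perp=0
\qquad\text{whenever }|I|=2K .
\end{equation}
If $2\gamma\le c$, then by (R2) and Lemma~\ref{L:sample} it fails with
probability at most
\[
\binom L{2K}\Big(2Ke^{-cN}+\binom L{\le2K}(1-c)^{L-4K}\Big),
\]
which is exponentially small for small $\gamma$. Fix vectors $u_j$ that span
$H$ and satisfy Eq.~\eqref{E:up} and the conclusions of Lemma~\ref{L:anti}. By
Lemma~\ref{L:reg}(a), this excludes an event of polynomially small probability.
We show that $\nu'$ is regular.

Suppose that $T\in\cG$, and that $I$ contains every index that moves $y$ at
$T$. Then (M1) and (M2) give
\begin{equation}\label{E:split}
P_Ty\in U_I,\qquad y-P_Ty\in U_{[L]\setminus I}^\perp .
\end{equation}

\emph{Condition (R1).} Fix $y\ne0$, and let $\cA$ be the family of $T\in\cG$ at
which at most $K$ indices move $y$. For $T,T'\in\cA$, apply
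Eq.~\eqref{E:split} to both sets with a common $I$ of size $2K$. By
Eq.~\eqref{E:up}, $P_Ty=P_{T'}y$, and the expansions of this vector in $u_T$
and in $u_{T'}$ agree. If this common vector is nonzero, all sets in $\cA$
contain a common index. If it is zero, they all omit every index $j$ with
$\ip y{u_j}\ne0$, and such an index exists. Either way,
$\mu(\cA)\le1-\theta$. The span of $y$ is mobile at all other sets in $\cG$. By
Lemma~\ref{L:anti}(a),
\begin{equation}\label{E:R1}
\nu'(y^\perp)\le1-\theta+N^{-c_2}\le1-\theta/2 .
\end{equation}

\emph{Condition (R2).} Let $\dim V\le K$, and regard the $\ip\cdot{u_j}$ as
linear forms on $V+\R\one$. The set of those forms that vanish at a given point
is determined by a maximal linearly independent subset of it. So there are at
most $\binom L{\le K+1}$ such sets. If $T\in\cG$ and $v_T\in V$, then by (M1)
the indices of the forms that vanish at $\one-v_T$ are those of $T$, together
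with at most $N^{1-c/2}\le K$ idle indices. Hence
\[
\nu'(V)\le\binom L{\le K+1}^2(1-\theta)^L,
\]
which is exponentially small for small $\gamma$.

\emph{Condition (R3).} Let $Y$ be the orthogonal complement of
$M=\lceil\theta N/4\rceil$ samples from $\nu'$. For $|I|=K$, the space
$U_I+U_{[L]\setminus I}^\perp$ has dimension at most $2K$, because the $u_j$
span $H$. By Eq.~\eqref{E:R1} and Lemma~\ref{L:sample}, the probability that
$Y$ contains a nonzero vector of one of these spaces is at most
\[
\binom LK\binom M{\le2K}(1-\theta/2)^{M-2K}.
\]
This is also exponentially small for small $\gamma$. Outside this event,
Eq.~\eqref{E:split} shows that $Y$, and hence each of its subspaces, is mobile
at every $T\in\cG$. Lemma~\ref{L:anti} now gives (D1) and (D2).

All restrictions on $\gamma$ involve only $c$ and $\theta$. We choose $\gamma$
first, then $c_2$, and finally a sufficiently small $c'$.\qed

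\section{Proof of Theorem~\ref{T:main}}\label{A:main}

Proposition~\ref{P:step} covers agents with at most $N-h$ inputs, while a hub
needs $N$. The following lemma closes this gap.

\begin{lemma}\label{L:window}
Let $N\le L\le2N/\theta$ and $M\le2N/\theta$. The maximum of $M$ independent
$\mathrm{Bin}(L,p)$ variables lies strictly between $N-h$ and $N$ with
probability $O(hN^{-2/5})$.
\end{lemma}

\begin{proof}
For one such variable $X$, put $\pi=P(N-h<X<N)$ and $\tau=P(X\ge N)$. The
probability in question is at most $M\pi(1-\tau)^{M-1}$. If $|N-pL|>N^{3/5}$,
then $\pi\le e^{-\Omega(N^{1/5})}$ by Hoeffding's inequality. Otherwise, for
$|j-N|\le N^{2/5}$,
\[
\frac{P(X=j+1)}{P(X=j)}=\frac{(L-j)p}{(j+1)(1-p)}=1+O(N^{-2/5}).
\]
The point probabilities in this range therefore agree up to a constant factor,
and $\pi=O(hN^{-2/5})\,\tau$. Finally, $M\tau(1-\tau)^{M-1}\le1$.
\end{proof}

\paragraph{An auxiliary network}
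Let $k_*$ be the first $k\in\{2,\dots,n-1\}$ with $L_k\notin[N,2N/\theta]$, or
$n-1$ if there is none. Put $D_{n-1}=1$, and successively let $D_{k-1}$ be the
value $D'$ that Proposition~\ref{P:step} assigns to $D=D_k$.
Proposition~\ref{P:base} gives a constant $c^{(2)}$ for $D_2$.
Proposition~\ref{P:step} then gives $c^{(3)},\dots,c^{(n-1)}$ in turn.

We assign \emph{auxiliary vectors} to the agents in layers $1,\dots,k_*$ of the
random network. In the first two layers they are the true vectors. For
$k\ge3$, form $\cG$ from the auxiliary vectors of layer $k-1$ and the constant
$c^{(k-1)}$. An agent in layer $k$ with input set $S\in\cG$ gets the vector
$v_S$ computed from these auxiliary vectors. Any other agent is \emph{reset},
and gets an independent standard Gaussian vector.

Given the earlier layers, the auxiliary vectors of layer $k$ are independent
with a common law $\nu_k$. By Propositions~\ref{P:base} and~\ref{P:step}, except
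with probability $O(N^{-c})$ for some $c>0$, each $\nu_k$ with $2\le k\le k_*$
is $(D_k,c^{(k)})$-regular, and Eq.~\eqref{E:bad} holds at each step.

\paragraph{Five likely events}
Order the agents within each layer. Let $B_k$ consist of the first $N$ inputs
of the first hub in layer $k+1$, and let it be empty if that layer has no hub.
Let $A_k$ be the set of relevant agents in layer $k$ if $L_k\le2N/\theta$, and
let $A_k=B_k$ otherwise. Then $B_k\subseteq A_k$ and $|A_k|\le2N/\theta$. Both
sets are determined by the edges into layers after $k$. They are therefore
independent of all edges, resets and auxiliary vectors up to layer $k$.

After decreasing $c$, the following hold with probability $1-O(N^{-c})$. In the
first four, $k$ ranges over $2,\dots,k_*$.
\begin{enumerate}
\item[(E1)] If an agent in $A_k$ has more than $N-h$ inputs, then some agent in
$A_k$ has at least $N$. This is Lemma~\ref{L:window}.
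\item[(E2)] No agent in $A_k$ with at most $N-h$ inputs is reset. This follows
from Eq.~\eqref{E:bad} and a union bound.
\item[(E3)] If $B_k$ is nonempty, its auxiliary vectors span $H$. This is
Lemma~\ref{L:reg}(a).
\item[(E4)] If $L_k<N$, then $\one$ is not in the span of the auxiliary vectors
of layer $k$. This is also Lemma~\ref{L:reg}(a), after adding further samples.
\item[(E5)] For each $k<n$ with $L_k\ge N$, the first relevant agent in layer
$k+1$, if there is one, has at least $\theta L_k/2$ inputs. This agent is
chosen independently of its inputs, so a Chernoff bound applies.
\end{enumerate}
Assume that all five hold. A relevant agent in one of the layers
$2,\dots,k_*$ that has at least $N$ inputs is a hub. So if $k\le k_*$ and
layers $2,\dots,k$ contain no hub, then (E1) and (E2) show that no agent in
$A_2,\dots,A_k$ is reset. The inputs of a relevant agent are relevant, and for
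$i<k_*$ the set $A_i$ contains all relevant agents in layer $i$. Induction over
the layers gives:
\begin{enumerate}
\item[($*$)] If $k\le k_*$ and layers $2,\dots,k$ contain no hub, then the true
and auxiliary vectors agree on $A_k$.
\end{enumerate}

\paragraph{Networks with a hub}
Let $k+1$ be the first layer that contains a hub. We claim that $k\le k_*$.
Otherwise $k_*<n-1$, and layers $1,\dots,k$ all have at least $N$ agents, so
$L_{k_*}>2N/\theta$. Working backward from the hub with (E5), we find a
relevant agent in layer $k_*+1$. By (E5) again, the first such agent has more
than $N$ inputs. It is a hub, which contradicts the choice of $k$.

By ($*$) and (E3), the true vectors of $B_k$ span $H$. For $k=1$ this is
immediate. The first hub therefore has vector $\one$, and the network is ideal.

Suppose that a set of agents meets every path from the first layer to $B_k$. By
repeated use of Eq.~\eqref{E:rec}, the span of their vectors contains the
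vectors of $B_k$. The set thus has at least $N$ members. By Menger's theorem,
there are $N$ vertex-disjoint paths from the first layer to $B_k$. Extending
them to the hub gives a fan.

\paragraph{Networks without a hub}
The endpoint of a fan is a hub, so there is no fan. The final agent is not a
hub, so $L_k<N$ for some $k<n$, and hence $L_{k_*}\notin[N,2N/\theta]$.

If $L_{k_*}>2N/\theta$, then by (E5) layer $k_*+1$ has no relevant agent, and
the final vector is $0$. If $L_{k_*}<N$, then the final vector lies in the span
of the true vectors of $A_{k_*}$. By ($*$) and (E4), this span does not contain
$\one$. In both cases the network is not ideal.\qed

\end{document}
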